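# Minimal Designs for Mixture Regression with Unspecified Error Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A mixture of linear regressions with distinct slopes and arbitrary mean zero error densities is known to be identifiable when the support of its $p$ covariates contains an open set. We ask how small the support can be. For each $p$ and all sufficiently large $m$, the answer is exactly $2m+p-1$ points: almost every design of that size identifies all mixtures with at most $m$ components, and no smaller design does. For all $m$ and $p$, almost every design with at least $2m+Cp\log(2p)$ points suffices, where $C$ is an absolute constant. The order of the second term is optimal among terms that do not depend on $m$. We also give the exact number for one covariate and for two components.

## 1. Introduction

When a population consists of unobserved groups that respond differently to the same predictors, it is natural to fit one regression for each group (Quandt and Ramsey, 1978). Let $X\in\mathbb R^p$ be the covariate vector, and let the latent label, independent of $X$, equal $j$ with probability $\pi_j>0$. In group $j$ the response is $Y=\alpha_j+b_j^{\mathrm T}X+\epsilon_j$, where $\epsilon_j$ is independent of $X$ and has density $g_j$. The conditional density of the response is then

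$$f(y\mid x)=\sum_{j=1}^m\pi_j\,g_j(y-\alpha_j-b_j^{\mathrm T}x).\tag{1}$$

Throughout, the slopes $b_j$ are distinct, and the $g_j$ have mean zero but are otherwise unspecified.

Whether (1) is identifiable depends on the values that $X$ takes. For normal errors, Hennig (2000) proved identifiability when these values cannot be covered by $m$ hyperplanes, a condition that requires at least $mp+1$ points. Hunter and Young (2012) allowed a common unknown error density. Ma, Wang, Xu and Yao (2018, Theorem 1 and Remark 1) proved that the full model (1) is identifiable if the support of $X$ contains an open set. Kitamura and Laage (2018) treated nonparametric regression functions, mainly through local variation of a continuous covariate. For two components, they also gave a result that uses three covariate values and a tail condition on the characteristic functions of the errors.

The question is also one of tomography. Each covariate value reveals one projection of the joint law of slope and shifted error, and this law is carried by $m$ unknown parallel lines. Uniqueness from finitely many projections has been studied for finite point sets (Heppes, 1956; Matoušek, Přívětivý and Škovroň, 2008; Dym et al., 2025; Lester and Sørensen, 2026) and for Gaussian mixtures (Fraiman, Moreno and Ransford, 2024). Those models are finite dimensional, so their bounds do not cover (1). Bagchi (2016) studied Fourier uniqueness for measures on known, equally spaced lines in the plane.

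In this article we determine how far the open set condition of Ma et al. can be weakened. For fixed $p$ and large $m$, it can be replaced by $2m+p-1$ generic points and by no fewer. In this range each further component costs two design points and each further covariate costs one, although there are $mp$ slope parameters. The formula can fail when $m$ is below a multiple of $p\log p$. We show, however, that the number of points needed beyond $2m$ is always $O(p\log 2p)$, and that this order is attained. For $p\ge3$ and large $m$, our designs are smaller than the coverage condition allows even under normal errors.

Section 2 states the results, Section 3 gives examples, and Section 4 discusses what remains open. All proofs are in the Supplement that follows the references.

## 2. Mixture of regressions on a finite design

### 2.1. Identifiability results

A *design* is a set of covariate values. It is *identifying* if any two mixtures of the form (1), each with at most $m$ components, that have the same conditional law at every design point are equal up to relabelling. Let $N_*(m,p)$ be the smallest size of an identifying design.

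A design $x_1,\dots,x_N$ is *generic* if its $Np$ coordinates are algebraically independent over $\mathbb Q$. Points drawn independently from any density on $\mathbb R^p$ are generic with probability one.

**Theorem 1 (Identifiability).** *There is an absolute constant $C$, and for each $p$ an integer $m_0(p)$, such that every generic design of $N$ points is identifying in each of the following cases:*

*(a) $m\ge m_0(p)$ and $N\ge 2m+p-1$;*

*(b) $N\ge 2m+Cp\log(2p)$;*

*(c) $m=2$ and $N\ge\max(2p+1,\,p+3)$.*

*When $p=1$, any $2m$ distinct points are identifying.*

**Remark 1.** Only the design is generic. The conclusion holds simultaneously for all slopes, weights, intercepts and error densities, including those chosen with knowledge of the design. Every open set contains generic designs of all sizes, so Theorem 1 contains the identifiability theorem of Ma et al. It also applies to their submodel $g_j(u)=\tau_jg(\tau_ju)$, in which $g$ has variance one.

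### 2.2. Lower bounds

**Theorem 2.** *Suppose a design is covered by $r$ families of parallel hyperplanes, the $i$th having $n_i-1\ge1$ members, where $n_1\cdots n_r\le 2m$. Then there are two mixtures, with at most $m$ components each and no slope in common, that agree on the design. Their errors are finite normal mixtures, and are standard normal if all $n_i=2$. Consequently,*

$$N_*(m,p)\ge\max\{2m+p-1,\ p\lfloor\log_2 2m\rfloor+1\}.\tag{2}$$

The construction adapts the even–odd switching device of discrete tomography; see Matoušek et al. (2008) and Dym et al. (2025).

**Corollary 1.** *For $m\ge m_0(p)$,*

$$N_*(m,p)=2m+p-1.$$

*Moreover, $N_*(m,1)=2m$ for all $m$. For $p\ge2$ we have $N_*(2,p)=2p+1$ and, with absolute implied constants,*

$$\sup_{m\ge1}\{N_*(m,p)-2m\}\asymp p\log p .$$

**Remark 2.** Part (a) of Theorem 1 needs some condition on $m$. By (2), $N_*(m,p)>2m+p-1$ whenever $p\le 2m\le p(\log_2p-2)$.

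**Remark 3.** Knowing the exact number of components does not lower (2). In each of the two constructions behind it, the two mixtures have equally many components. Common components can be added until both have $m$.

### 2.3. Rank properties

Theorem 1 rests on a property of multivariate generalized Vandermonde matrices. Let $\mathbb K$ be the field of fractions of the exponential polynomials $\sum_i c_ie^{a_it}$, with $c_i,a_i\in\mathbb R$. For a set $R$ of design indices and a finite nonempty $B\subset\mathbb R^p$, consider the matrix with entries

$$z_{kb}=\exp(t\,b^{\mathrm T}x_k),\qquad k\in R,\ b\in B.$$

Write $\operatorname{rk}(R,B)$ for its rank over $\mathbb K$, and put $\operatorname{nul}(R,B)=|R|-\operatorname{rk}(R,B)$. The pair $(R,B)$ is *singular* if its columns are dependent. A singular pair is *minimal* if every proper subset of its columns is independent.

**Theorem 3.** *Let the design be generic.*

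*(a) There is a positive integer $n_0=n_0(p)\le Cp\log(2p)$ such that every singular pair has $\operatorname{nul}(R,B)\le n_0$.*

*(b) There is $M_0(p)$ such that every minimal pair with $|B|\ge M_0(p)$ has $\operatorname{nul}(R,B)\le p-1$.*

The difficulty is that $B$ may depend on the design and has up to $2mp$ free coordinates, which can far exceed the number of design points. The proof therefore studies how the equations $\sum_bh_bz_{kb}=0$ can break into smaller vanishing sums, and shows that only boundedly many of them do.

## 3. Examples

**Example 1.** Let $\phi$ be the standard normal density and $g(u)=\{\phi(u-1)+\phi(u)+\phi(u+1)\}/3$. Then

$$\tfrac14\phi(y)+\tfrac34g(y-2x)=\tfrac34g(y-x)+\tfrac14\phi(y-3x),\qquad x=-1,0,1.$$

No amount of replication at these three levels separates the slopes $\{0,2\}$ from $\{1,3\}$. Adding any fourth level identifies every two-component mixture.

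**Example 2.** Suppose one covariate takes at most $2m-1$ values. Theorem 2 with $r=1$ shows that the design is not identifying, even if all other covariates are continuous. For $m\ge2$, a single binary treatment indicator is enough to cause this.

**Example 3.** Place $p$ points on each of $2m-1$ parallel hyperplanes. This can be done with no $p+1$ points on a common hyperplane, and the resulting $(2m-1)p$ points are not identifying. For $p\ge2$, genericity in Theorem 1 therefore cannot be replaced by general position.

## 4. Discussion

Arbitrary component error densities can be identified without a continuum of covariate values. For fixed $p$ and large $m$, the smallest identifying design has $2m+p-1$ points, and almost every design of that size is identifying.

Three questions remain. First, our $m_0(p)$ comes from iterated pigeonhole arguments and is very large, whereas Remark 2 only forces it to have order at least $p\log p$. For $3\le m<m_0(p)$ and $p\ge2$, we have the bounds (2) and Theorem 1(b) but no exact value. Second, the lower bound $2m+p-1$ uses errors of different shapes, so the common shape submodel may need fewer points. Third, we have not studied rates of estimation on minimal designs.

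## References

Ax, J. (1971). On Schanuel's conjectures. *Ann. Math.* 93, 252–268.

Bagchi, S. (2016). Heisenberg uniqueness pairs corresponding to finite number of parallel lines. arXiv:1607.08413.

Brownawell, W. D. and Masser, D. W. (1986). Vanishing sums in function fields. *Math. Proc. Cambridge Philos. Soc.* 100, 427–434.

Brualdi, R. A. (1969). Comments on bases in dependence structures. *Bull. Austral. Math. Soc.* 1, 161–167.

Christ, M., Demmel, J., Knight, N., Scanlon, T. and Yelick, K. (2015). On Hölder–Brascamp–Lieb inequalities for torsion-free discrete Abelian groups. arXiv:1510.04190.

Dym, N., Wellershoff, M., Tsoukanis, E., Levy, D. and Balan, R. (2025). Quantitative bounds for sorting-based permutation-invariant embeddings. arXiv:2510.22186.

Fisher, M. L., Nemhauser, G. L. and Wolsey, L. A. (1978). An analysis of approximations for maximizing submodular set functions II. *Math. Programming Stud.* 8, 73–87.

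Fraiman, R., Moreno, L. and Ransford, T. (2024). A Cramér–Wold theorem for mixtures. arXiv:2410.22038.

Hennig, C. (2000). Identifiability of models for clusterwise linear regression. *J. Classification* 17, 273–296.

Heppes, A. (1956). On the determination of probability distributions of more dimensions by their projections. *Acta Math. Acad. Sci. Hungar.* 7, 403–410.

Hunter, D. R. and Young, D. S. (2012). Semiparametric mixtures of regressions. *J. Nonparametr. Stat.* 24, 19–38.

Kitamura, Y. and Laage, L. (2018). Nonparametric analysis of finite mixtures. arXiv:1811.02727.

Kővári, T., Sós, V. T. and Turán, P. (1954). On a problem of K. Zarankiewicz. *Colloq. Math.* 3, 50–57.

Lester, C. G. and Sørensen, R. H. (2026). How many sorted projections determine any $n$ points in $k$ dimensions? arXiv:2611.06470.

Ma, Y., Wang, S., Xu, L. and Yao, W. (2018). Semiparametric mixture regression with unspecified error distributions. arXiv:1811.01117.

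Matoušek, J., Přívětivý, A. and Škovroň, P. (2008). How many points can be reconstructed from $k$ projections? *SIAM J. Discrete Math.* 22, 1605–1623.

Quandt, R. E. and Ramsey, J. B. (1978). Estimating mixtures of normal distributions and switching regressions. *J. Amer. Statist. Assoc.* 73, 730–738.

## Supplement: Proofs

The design is generic in Sections S.1–S.5, and $\ell_p=p\log(2p)$. We write $z_k=(z_{kb})_{b\in B}$ for row $k$ and $u\cdot u'=\sum_bu_bu'_b$. The vector $u1_A$ is $u$ with its entries outside $A$ set to zero. A *circuit* is a minimal dependent set of rows. Every singular pair becomes minimal after deleting some columns, and this does not decrease its nullity.

Three devices are borrowed. Using derivations to study vanishing sums is standard (Ax, 1971; Brownawell and Masser, 1986). Specializing generic directions on groups of constraints, each of which connects the whole configuration, follows Matoušek et al. (2008). The exchange step in Lemma 2 is a local search argument in the manner of Fisher et al. (1978).

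### S.1. Structure of a minimal pair

Fix a minimal pair with $R\neq\emptyset$, and let $M=|B|\ge2$. Translating $B$ only rescales the rows, so assume $0\in B$. The rank is $M-1$, and there is a unique $h\in\mathbb K^B$ with $h_0=1$ and $h\cdot z_k=0$ for all $k\in R$. No entry of $h$ is zero.

Call $A\subset B$ *null* for row $k$ if $h\cdot z_k1_A=0$. Row $k$ is *split* if it has a null set other than $\emptyset$ and $B$. For $S\subset R$, put

$$\rho(S)=\dim\operatorname{span}\{z_k1_A:\ k\in S,\ A\text{ null for }k\}.$$

Then $\operatorname{rk}(S,B)\le\rho(S)\le M-1$. A set $E\subset R$ is *removable* if $\rho(R\setminus E)=M-1$.

Let $V$ be the span of $B$ over $\mathbb Q$. A *relation* is a family $(v_k)\in V^R$ with $\sum_kv_k^{\mathrm T}x_k=0$.

**Lemma 1.** *There are subspaces $L_k\subset V$, $k\in R$, with the following properties. The classes of $B$ modulo $L_k$ are called the blocks of row $k$.*

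*(a) Every block of row $k$ is null for $k$. In particular, $L_k=V$ if $k$ is not split.*

*(b) If $E$ is removable, $k\in E$ and $v\in L_k$, then $v^{\mathrm T}x_k=\sum_{s\in R\setminus E}v_s^{\mathrm T}x_s$ for some $v_s\in V$.*

*(c) For any $y_k\in\mathbb R^p$, $k\in R$, there is a nonzero $\mathbb Q$-linear map $T:V\to\mathbb R^p$ such that $\sum_k(Tv_k)^{\mathrm T}y_k=0$ for every relation.*

*(d) If $E$ is removable, then for any $y_k\in\mathbb Q^p$, $k\in E$, there is a nonzero linear map $T:V\to\mathbb Q^p$ such that $(Tv)^{\mathrm T}y_k=0$ for all $k\in E$ and $v\in L_k$.*

*Proof.* Each $\mathbb Q$-linear $\lambda:\mathbb R\to\mathbb R$ defines an $\mathbb R$-linear derivation of $\mathbb K$ by $D_\lambda e^{at}=\lambda(a)e^{at}$. Let $\Lambda$ be the real vector space of all $\lambda$ with $D_\lambda h=0$, and set

$$L_k=\{v\in V:\lambda(v^{\mathrm T}x_k)=0\text{ for all }\lambda\in\Lambda\}.$$

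(a) Choose $\lambda\in\Lambda$ for which the level sets of $b\mapsto\lambda(b^{\mathrm T}x_k)$ are exactly the blocks. This only requires avoiding finitely many proper subspaces of $\Lambda$. Applying $D_\lambda$ repeatedly to $h\cdot z_k=0$ gives $\sum_bh_bz_{kb}\lambda(b^{\mathrm T}x_k)^j=0$ for all $j\ge0$. Inverting a Vandermonde matrix gives the claim.

(b) Since $E$ is removable, Cramer's rule expresses $h$ rationally in the $z_{sb}$ with $s\notin E$. Hence every $\lambda$ vanishing on the space $\{\sum_{s\in R\setminus E}v_s^{\mathrm T}x_s:v_s\in V\}$ lies in $\Lambda$, and so vanishes at $v^{\mathrm T}x_k$. Therefore $v^{\mathrm T}x_k$ belongs to that space.

(c) In a basis of $V$, the conditions form a homogeneous linear system for $T$, whose coefficients are rational linear forms in $y$. At $y=x$, the inclusion $V\subset\mathbb R^p$ is a nonzero solution. Thus all minors of order $p\dim V$ vanish at $x$. By genericity they vanish identically.

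(d) Apply (c) with $y_s=0$ for $s\notin E$, and use (b). The system is now rational, so it has a nonzero rational solution. ∎

Row $k$ *respects* $U\subset B$ if $U$ is a union of its blocks. If all rows of $S$ respect the disjoint nonempty sets $U_1,\dots,U_j$, then by (a),

$$\text{each }(S,U_i)\text{ is singular, and }\quad\rho(S)\ge\sum_i\operatorname{rk}(S,U_i).\tag{S1}$$

### S.2. A preliminary bound

We use two published results.

* **Base exchange** (Brualdi, 1969). For bases $E,E'$ of a matroid, there is a bijection $\sigma:E\to E'$ such that $(E\setminus\{k\})\cup\{\sigma(k)\}$ is a base for every $k\in E$.
* **Discrete Brascamp–Lieb inequality** (Christ et al., 2015, Theorem 2.5). Let $\varphi_1,\dots,\varphi_n$ be linear maps on a finite dimensional vector space, and let $0<\gamma\le1$. Suppose $\dim Q\le\gamma\sum_k\dim\varphi_k(Q)$ for every subspace $Q$. Then $\sum_u\prod_kf_k(\varphi_ku)^\gamma\le\prod_k(\sum f_k)^\gamma$ for all finitely supported $f_k\ge0$.

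**Lemma 2.** *For each $\eta\in(0,1)$ there is $C_\eta$, independent of $p$, such that every singular pair satisfies $\operatorname{nul}(R,B)\le\eta|R|+C_\eta\ell_p$.*

*Proof.* Fix an integer $q\ge1$, and put $\delta=\eta/2$ and $\kappa=2(p+q)$. We show that every singular pair with $|B|\le2^q$ satisfies

$$\operatorname{nul}(R,B)-\delta|R|\le\delta^{-1}\kappa\log_2|B|.\tag{S2}$$

This implies the lemma. Indeed, we may assume that $R\ne\emptyset$ and that the pair is minimal, so that $|B|\le|R|+1$. Take $q=\lceil\log_2(|R|+1)\rceil$ and use $2\delta^{-1}(p+q)q\le\delta|R|+C_\eta\ell_p$.

We prove (S2) by induction on $|R|+|B|$. It is trivial if $R=\emptyset$. By induction we may assume that the pair is minimal, and that deleting rows does not increase the left side. Thus

$$\operatorname{nul}(R,B)-\operatorname{nul}(R\setminus S,B)\ge\delta|S|\qquad\text{for all }S\subset R.$$

The left side is the rank of $S$ in the dual of the row matroid. Below, "base" refers to this dual matroid, all of whose bases are removable. Given weights $c_k\ge0$, the greedy base contains at least $\delta j$ of the $j$ heaviest rows for every $j$. Its weight is therefore at least $\delta\sum_kc_k$.

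For a subspace $A$ of the rational dual space $V^*$, let $c_k(A)$ be the rank of the restriction map $A\to L_k^*$. Put

$$\mu=\min_{A\ne0}\ \frac{\sum_{k\in R}c_k(A)}{\dim A}.$$

*Step 1: $\delta\mu\le\kappa$.* Assume $\mu>0$, and put $w_d=\{(p+q)/(\delta\mu)\}^d$. Sums over $d$ below run from $p$ to $p+q-1$.

Given a base $E$ and rational numbers $s_k$, $k\in E$, let $\mathcal F_d$ be the space of polynomials $F(s)$ of degree less than $d$, with coefficients in $V^*$, such that $F(s_k)$ vanishes on $L_k$ for every $k\in E$. Lemma 1(d) with $y_k=(1,s_k,\dots,s_k^{p-1})$ gives $\mathcal F_p\ne0$.

Choose $E$ and the $s_k$ to minimize $\sum_dw_d\dim\mathcal F_d$. Let $a_d$ be the dimension of the span of $\mathcal F_d$ over $\mathbb Q(s)$, so that $a_p\ge1$ and $a_{p+q}\le\dim V\le2^q$. Choose a rational $s_*$ such that $A_d=\{F(s_*):F\in\mathcal F_d\}$ has dimension $a_d$ for every $d$ in the sum.

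Let $\mathcal F_d^k$ be the space obtained by dropping the condition for $k$, and let $l_{kd}=\dim(\mathcal F_d^k/\mathcal F_d)$. These quotients are independent as $k$ ranges over $E$, because only $\mathcal F_d^k$ can violate condition $k$. Also $(s-s_k)\mathcal F_d^k\subset\mathcal F_{d+1}$, so every $\mathcal F_d^k$ lies in the $\mathbb Q(s)$-span of $\mathcal F_{d+1}$. An element of that span is determined by a suitable set of $a_{d+1}$ coordinates. Hence

$$\sum_{k\in E}l_{kd}\le d\,a_{d+1}\le(p+q)a_{d+1}.$$

Let $E'$ be the greedy base for the weights $\sum_dw_dc_k(A_d)$, and let $\sigma:E\to E'$ be an exchange bijection. Replacing $(k,s_k)$ by $(\sigma(k),s_*)$ increases $\dim\mathcal F_d$ by at most $l_{kd}-c_{\sigma(k)}(A_d)$. By minimality, summing over $k\in E$ gives

$$\delta\mu\sum_dw_da_d\le\sum_dw_d\sum_{k\in E'}c_k(A_d)\le(p+q)\sum_dw_da_{d+1}=\delta\mu\sum_dw_{d+1}a_{d+1}.$$

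After cancellation, $w_pa_p\le w_{p+q}a_{p+q}$. Thus $\{\delta\mu/(p+q)\}^q\le2^q$, as required.

*Step 2: passing to fewer columns.* Let $A$ attain the minimum $\mu$. Use bars for images in $\bar V=V/A^\perp$. For a subspace $Q\subset\bar V$ with annihilator $A'\subset A$, we have $c_k(A')=c_k(A)-\dim(\bar L_k\cap Q)$. The definition of $\mu$ then gives

$$\sum_k\dim(\bar L_k\cap Q)\le\mu\dim Q.$$

Let $r=|\bar B|\ge2$. For $u\in\bar B$, let $B_u\subset B$ be its preimage. Let $S_u$ be the set of $k$ for which $u+\bar L_k$ contains another point of $\bar B$.

Apply the Brascamp–Lieb inequality to the quotient maps $\bar V\to\bar V/\bar L_k$, adding identity maps until there are $n\ge\mu+1$ maps in all. Take $\gamma=1/(n-\mu)$, and let $f_k$ count the points of $\bar B$ in each fibre. We obtain

$$\sum_{u\in\bar B}2^{\gamma|S_u|}\le r^{n\gamma}=r^{1+\mu\gamma}.$$

By Jensen's inequality, the mean of $|S_u|$ is at most $\mu\log_2r$, and the mean of $\log_2(|B|/|B_u|)$ is at least $\log_2r$. Hence some $u$ has $|S_u|\le\delta^{-1}\kappa\log_2(|B|/|B_u|)$.

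Every row outside $S_u$ respects $B_u$, so $(R\setminus S_u,B_u)$ is singular. Passing to this pair lowers the left side of (S2) by at most $|S_u|$. The induction hypothesis completes the proof. ∎

### S.3. Proof of Theorem 3(a)

**Lemma 3.** *In a minimal pair, every removable set has at most $C\ell_p$ elements, where $C$ is an absolute constant.*

*Proof.* Let $n$ be the largest size of a removable set, and let $e=\operatorname{nul}(R,B)=|R|-M+1$.

Suppose $E_1$ is removable and disjoint from $S$. Enlarge $S$ by rows outside $E_1$, each of which increases $\rho$, until $\rho=M-1$. The complement $E_2$ of the enlarged set is removable, and

$$E_2\supset E_1,\qquad E_2\cap S=\emptyset,\qquad |E_2|\ge e+\rho(S)-|S|.\tag{S3}$$

In particular,

$$e\le n,\qquad \rho(S)\le|S|+n\quad\text{for all }S\subset R,\tag{S4}$$

and every row has at most $n+1$ blocks.

Put $\eta=1/20$, and suppose that $n>C\ell_p$ with $C$ large. By Lemma 2, every singular pair $(S,U)$ then has

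$$\operatorname{rk}(S,U)\ge0.95|S|-0.05n.\tag{S5}$$

Fix a removable $E$ with $|E|=n$. Call a set $U\ne\emptyset,B$ *popular* if all but at most $\eta n$ rows of $E$ respect it.

There is at most one popular set, up to complementation. Otherwise a set $S$ of at least $0.9n$ rows would respect three disjoint nonempty sets. Then (S1) and (S5) would give $\rho(S)-|S|\ge1.85|S|-0.15n>n$, contrary to (S4).

For a group of rows, define its *classes* as the minimal nonempty subsets of $B$ that all its rows respect. We build $p$ disjoint groups inside $E$. Each starts from one unused row, and grows until its classes are either $B$ alone or a popular set and its complement.

Until a group is finished, at least half of its classes are not popular. As long as at most $\eta n/2$ rows have been used, each such class fails to be respected by at least $\eta n/2$ unused rows of $E$. Some unused row therefore fails to respect a fraction at least $\eta/4$ of all the classes. Adding it multiplies the number of classes by at most $1-\eta/8$. Each group thus needs at most $2+8\eta^{-1}\log(n+1)$ rows. For $C$ large, the union $E_1$ of the $p$ groups does have at most $\eta n/2$ rows.

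Suppose some group ends with two classes, $U$ and $B\setminus U$. Let $S$ consist of all rows of $R\setminus E_1$ that respect $U$, so that $|S|\ge0.9n$. By (S1), (S3) and (S5), there is a removable $E_2\supset E_1$, disjoint from $S$, with

$$|E_2|\ge0.9|S|-0.1n\ge0.7n.$$

The set $E_2\setminus E_1$ has at least $p$ rows, and none of them respects $U$. Add a different one to each group.

In either case, we now have $p$ disjoint groups inside one removable set, each with the single class $B$. Apply Lemma 1(d) with $y_k$ equal to the $i$th unit vector on group $i$. The $i$th coordinate of $T$ is constant on every block of every row in that group, and hence on $B$. So $T=0$, a contradiction. ∎

Lemma 3 and (S4) prove Theorem 3(a), with $n_0=\lfloor C\ell_p\rfloor$. We shall use it in the following form:

$$\text{a nonzero vector supported on }U\text{ is orthogonal to at most }|U|-1+n_0\text{ rows.}\tag{S6}$$

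### S.4. Split rows and long circuits

**Lemma 4.** *There is $d_0=d_0(p)$ such that a minimal pair has at most $d_0$ split rows.*

*Proof.* For each split row choose a nonempty null set $A_k$ with $|A_k|\le M/2$. Let $j=12n_0^24^{n_0}+1$. Suppose there are very many split rows. Then $M\ge|R|+1-n_0$ is also large.

A bipartite graph of density at least $1/2$, with both sides sufficiently large, contains $K_{j,j+1}$ (Kővári, Sós and Turán, 1954). So there are a set $S$ of $j$ split rows and a set $J$ of $j+1$ columns that misses every $A_k$, $k\in S$.

The pair $(S,J)$ is singular, so its rank is at least $j-n_0$. The vectors $z_k1_{A_k}$, $k\in S$, vanish on $J$, and $\rho(S)\le j+n_0$ by (S4). Hence the matrix $G$ with these vectors as rows has rank at most $2n_0$.

Since $Gh=0$ and $h$ has no zero entry, every column of $G$ lies in a minimal dependent set of columns. Such a set has at most $2n_0+1$ elements. Choose a column basis of $G$, and choose one such set through each basis column.

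Every row of $G$ is nonzero, so each $A_k$ meets one of the chosen sets. If $h'$ is the coefficient vector of that dependency, then $h'1_{A_k}$ is nonzero and orthogonal to $z_k$. At most $2n_02^{2n_0+1}$ different vectors arise in this way. By (S6), each is orthogonal to at most $3n_0$ rows. Thus $j\le12n_0^24^{n_0}$, a contradiction. ∎

**Lemma 5.** *There is a function $\Phi(p,c)$ with the following property. Let $\mathcal C$ be a circuit of a minimal pair. Suppose a nonzero $\mathbb Q$-linear map $T:V\to\mathbb R^p$ takes at most $c$ values on $B$, and $\sum_k(Tv_k)^{\mathrm T}x_k=0$ for every relation supported on $\mathcal C$. Then $|\mathcal C|\le\Phi(p,c)$.*

*Proof. Step 1: deformations that keep the rows dependent.* Consider the linear equations $\sum_{k\in\mathcal C}(Tv_k)^{\mathrm T}y_k=0$ in $y$, one for each relation supported on $\mathcal C$. Their coefficients lie in a field of transcendence degree at most $pc$ over $\mathbb Q$. The solution $y=x$ has algebraically independent coordinates, so the system has rank at most $pc$.

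Let $a$ be a coordinate of $T$ that is not constant on $B$. It follows that

$$\Theta=\Big\{\theta\in\mathbb R^{\mathcal C}:\ \sum_k\theta_ka(v_k)=0\text{ for every relation supported on }\mathcal C\Big\}$$

has codimension at most $pc$. For $\theta\in\Theta$, there is a $\mathbb Q$-linear $\lambda:\mathbb R\to\mathbb R$ with $\lambda(v^{\mathrm T}x_k)=\theta_ka(v)$ for all $v\in V$ and $k\in\mathcal C$. The automorphism $e^{ut}\mapsto e^{\lambda(u)}e^{ut}$ of $\mathbb K$ then shows that the rows

$$\big(z_{kb}\,e^{\theta_ka(b)}\big)_{b\in B},\qquad k\in\mathcal C,\tag{S7}$$

are dependent for every $\theta\in\Theta$.

Start with $P=\emptyset$. Whenever some vector of $\Theta^\perp$ has between $1$ and $9c^2(n_0+|P|)$ nonzero coordinates outside $P$, add those coordinates to $P$. Each step increases the dimension of the part of $\Theta^\perp$ supported on $P$. There are thus at most $pc$ steps, and the final $|P|$ is bounded in terms of $p$ and $c$.

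Put $\nu=n_0+|P|$. Regard $\Theta_0=\{\theta\in\Theta:\theta_k=0\text{ for }k\in P\}$ as a subspace of $\mathbb R^{\mathcal C\setminus P}$. Its orthogonal complement there is the projection of $\Theta^\perp$. Hence

$$\text{every nonzero vector of }\Theta_0^\perp\text{ has more than }9c^2\nu\text{ nonzero coordinates.}\tag{S8}$$

We show that every row of $\mathcal C\setminus P$ is split. By Lemma 4, this gives $|\mathcal C|\le|P|+d_0$ and proves the lemma.

*Step 2: two distant maximizers.* Suppose $k_0\in\mathcal C\setminus P$ is not split. The level sets of $a$ are then not null for $k_0$, so $\sum_bh_bz_{k_0b}e^{sa(b)}\neq0$ for some real $s$. The other rows of $\mathcal C$ are independent and orthogonal to $h$. Hence the rows (S7) are independent for some $\theta$ supported on $k_0$.

Choose a set $J$ of $|\mathcal C|$ columns on which they are independent. Let $\Delta(\theta)$ be the corresponding minor of (S7), as a function of $\theta\in\mathbb R^{\mathcal C\setminus P}$, with $\theta=0$ on $P$. It vanishes on $\Theta_0$, but not identically.

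Put $U_\alpha=\{b\in J:a(b)=\alpha\}$. Expanding by rows,

$$\Delta(\theta)=\sum_\sigma\Delta_\sigma\,e^{\theta^{\mathrm T}\sigma},$$

where $\sigma$ runs over the maps $\mathcal C\setminus P\to a(B)$. Here $\Delta_\sigma$ is the determinant on $J$ with rows $z_k1_{U_{\sigma(k)}}$ for $k\notin P$ and $z_k$ for $k\in P$. Call $\sigma$ *admissible* if $\Delta_\sigma\ne0$. For admissible $\sigma$,

$$\text{the numbers }|U_\alpha|-|\sigma^{-1}(\alpha)|\text{ are nonnegative and sum to }|P|.\tag{S9}$$

Consider the finitely many differences of two maps $\sigma$, and of two unit vectors, that lie outside $\Theta_0^\perp$. Fix $\theta\in\Theta_0$ orthogonal to none of them. By (S8), its coordinates are distinct.

Since $\Delta(s\theta)=0$ for all real $s$, the maximum of $\theta^{\mathrm T}\sigma$ over admissible $\sigma$ is attained by two different maps $\sigma,\sigma'$. Their difference lies in $\Theta_0^\perp$, so they differ in more than $9c^2\nu$ places.

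*Step 3: maximizers are almost monotone.* Let $\sigma$ be a maximizer and let $\alpha<\alpha'$. We claim that there are no sets $I\subset\sigma^{-1}(\alpha)$ and $I'\subset\sigma^{-1}(\alpha')$, each of size $2\nu+1$, with $\min_I\theta>\max_{I'}\theta$.

Suppose there are. Let $(u_k)$ be the basis of $\mathbb K^J$ dual to the rows of $\Delta_\sigma$. For $k\in I$, the vector $u_k1_{U_\alpha}$ is nonzero and orthogonal to the other rows indexed by $\sigma^{-1}(\alpha)$. By (S6) and (S9), it is orthogonal to at most $\nu$ rows indexed by $I'$. The same holds with the roles of $I$ and $I'$ reversed. Since $2\nu(2\nu+1)<(2\nu+1)^2$, some $k\in I$ and $l\in I'$ satisfy

$$\beta=u_k\cdot z_l1_{U_\alpha}\ne0,\qquad\beta'=u_l\cdot z_k1_{U_{\alpha'}}\ne0.$$

Put $\gamma=u_k\cdot z_k1_{U_{\alpha'}}$ and $\gamma'=u_l\cdot z_l1_{U_\alpha}$. Changing $\sigma(k)$ to $\alpha'$ multiplies $\Delta_\sigma$ by $\gamma$. Changing $\sigma(l)$ to $\alpha$ multiplies it by $\gamma'$. Making both changes multiplies it by $\gamma\gamma'-\beta\beta'$.

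The double change increases $\theta^{\mathrm T}\sigma$ by $(\theta_k-\theta_l)(\alpha'-\alpha)>0$, so it is not admissible. Hence $\gamma\gamma'=\beta\beta'\ne0$, and both single changes are admissible. At least one of them increases $\theta^{\mathrm T}\sigma$. This contradiction proves the claim.

*Step 4: maximizers are close.* Fix a threshold $\tau\in a(B)$. Let $H=\{k:\sigma(k)>\tau\}$, and let $H^*$ consist of the $|H|$ indices with the largest $\theta_k$. If $|H^*\setminus H|=|H\setminus H^*|>2c\nu$, the pigeonhole principle gives sets $I\subset H^*\setminus H$ and $I'\subset H\setminus H^*$ forbidden by Step 3. So $|H\triangle H^*|\le4c\nu$.

The same argument applies to $H'=\{k:\sigma'(k)>\tau\}$. By (S9), the sizes of $H$ and $H'$ differ by at most $|P|$. Therefore $|H\triangle H'|\le8c\nu+|P|\le9c\nu$. Summing over $\tau$, the maps $\sigma$ and $\sigma'$ differ in at most $9c^2\nu$ places, contrary to Step 2. ∎

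### S.5. Proof of Theorem 3(b)

Suppose a minimal pair has nullity $e\ge p$. We show that $M$ is bounded in terms of $p$.

*Step 1: collecting the short circuits.* Put $\Psi(r)=\max\{r+d_0,\Phi(p,r^{2r})\}$, with $0^0=1$. Start with $R_0=\emptyset$. Whenever some circuit $\mathcal C\not\subset R_0$ has at most $\Psi(|R_0|)$ rows, add it to $R_0$. Each step increases $\operatorname{nul}(R_0,B)$, so there are at most $n_0$ steps. The final $r=|R_0|$ and $c=r^{2r}$ are thus bounded in terms of $p$. We assume $M>c$ and derive a contradiction.

Let $e_0=\operatorname{nul}(R_0,B)$, and let $D$ be the set of split rows. By Lemma 4, every circuit in $R_0\cup D$ has at most $\Psi(r)$ rows, and so lies in $R_0$. Hence $\operatorname{nul}(R_0\cup D,B)=e_0$.

Enlarge $R_0\cup D$ by rows that increase its rank, until the rank is $M-1$. The remaining set $E$ has $e-e_0$ rows and is removable. None of its rows is split or belongs to $R_0$.

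*Step 2: partitioning the slopes.* For nonempty $U\subset B$ and $k,l\in R_0$, write $k\sim_Ul$ if $b^{\mathrm T}(x_k-x_l)$ is constant on $U$. Equivalently, rows $k$ and $l$ are proportional on $U$. Let $f_U$ be $r$ minus the number of equivalence classes. We claim that $B$ can be partitioned into at most $c$ *pieces* $U$, each with $\operatorname{nul}(R_0,U)=f_U$.

If a set $U$ fails this condition, then representatives of its classes satisfy a nontrivial dependency $\sum_kc_kz_{kb}=0$, $b\in U$. We may take the $c_k$ to be exponential polynomials. Let $\omega_k$ be the largest exponent in each nonzero $c_k$. For every $b\in U$, the maximum of $\omega_k+b^{\mathrm T}x_k$ must be attained by two indices. Partition $U$ according to such a pair. This gives at most $r^2$ parts, each with fewer classes than $U$. Starting from $B$, at most $r$ rounds prove the claim.

Every piece has $f_U\ge e_0$, because dependencies on $B$ remain dependencies on $U$.

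*Step 3: a limiting solution.* Let $E'\subset E$. Apply Lemma 1(c) with $y_k=x_k$ on $E'$ and $y_k=\varepsilon x_k$ elsewhere. Normalize the solutions in the finite dimensional space of $\mathbb Q$-linear maps $V\to\mathbb R^p$, and pass to a subsequential limit as $\varepsilon\downarrow0$. The limit $T$ is nonzero, and

$$\sum_k(Tv_k)^{\mathrm T}x_k=0\quad\text{for every relation supported on }R\setminus E'.\tag{S10}$$

Since $L_k=V$ for $k\in E'$, Lemma 1(b) also gives $(Tv)^{\mathrm T}x_k=0$ for all $k\in E'$ and $v\in V$. It follows that, for any nonempty $U\subset B$,

$$T\text{ is constant on }U\text{ whenever }f_U+|E'|\ge p.\tag{S11}$$

To see this, let $v\in U-U$. If $k\sim_Ul$, then $v^{\mathrm T}x_k-v^{\mathrm T}x_l=0$ is a relation supported on $R_0$, so $Tv$ is orthogonal to $x_k-x_l$. Take the $f_U$ differences between the non-representatives and their class representatives, together with the $x_k$, $k\in E'$. These vectors have algebraically independent coordinates, so they span $\mathbb R^p$. Hence $Tv=0$.

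*Step 4: conclusion.* Suppose first that some piece has $f_U=e_0$. The rows of $R_0$ then have the same dependencies on $U$ as on $B$. Rows proportional on $U$ are therefore proportional on $B$, and $f_B\ge e_0$. Take $E'=E$. As $f_B+|E|\ge e\ge p$, (S11) makes $T$ constant on $B$. So $T=0$, a contradiction.

Suppose instead that every piece has $f_U\ge e_0+1$. Since $M>c$, some piece contains two points. Their difference is orthogonal to $f_U$ generic vectors, so that piece has $f_U\le p-1$. Hence $e_0<e$, and $E$ contains a row $k_0$.

Take $E'=E\setminus\{k_0\}$. Every piece has $f_U+|E'|\ge e\ge p$, so by (S11) the map $T$ takes at most $c$ values on $B$. Row $k_0$ is spanned by the rows of $R\setminus E$, so it lies in a circuit $\mathcal C\subset R\setminus E'$. By (S10) and Lemma 5, $|\mathcal C|\le\Phi(p,c)\le\Psi(r)$. But $\mathcal C\not\subset R_0$, contrary to Step 1. ∎

### S.6. Proofs of Theorems 1 and 2 and Corollary 1

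**Proof of Theorem 1.** Let $R$ index the whole design. We first show that the design is identifying if no pair $(R,B)$ with $|B|\le2m$ is singular.

Given two mixtures that agree on the design, let $B$ be the union of their slope sets. For the first mixture, put

$$\psi_{b_j}(\omega)=\pi_j\,\mathrm E\,e^{i\omega(\alpha_j+\epsilon_j)},$$

and put $\psi_b=0$ for the other $b\in B$. Define $\psi'_b$ likewise for the second mixture. Then

$$\sum_{b\in B}\{\psi_b(\omega)-\psi_b'(\omega)\}\,e^{i\omega b^{\mathrm T}x_k}=0,\qquad k\in R,\ \omega\in\mathbb R.$$

Some minor of order $|B|$ is a nonzero entire function of $t$, so its zeros at $t=i\omega$ are isolated. By continuity, $\psi_b=\psi'_b$ for every $b$. The values at $\omega=0$ identify the slopes and weights. The functions $\psi_b$ then identify the laws of $\alpha_j+\epsilon_j$, whose means are the intercepts. This also identifies the $g_j$.

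It remains to exclude a minimal pair $(R,B)$ with $M=|B|\le2m$. Its nullity would be $e=N-M+1$.

In case (b), $e>n_0$, contrary to Theorem 3(a).

In case (a), $e\ge p$. Also $M\ge N+1-n_0\ge M_0(p)$ once $m$ is large. This contradicts Theorem 3(b).

In case (c), Lemma 1(d) with unit vectors shows that a removable set has at most $p-1$ unsplit rows. If no row is split, then $e\le p-1$ and $N\le p+2$.

Otherwise $M=4$, since a singleton is never null, and each split row divides $B$ into two null pairs. If $\{b,b'\}$ is null for $k$, then $h_b/h_{b'}=-\exp\{t(b'-b)^{\mathrm T}x_k\}$. The design points with a given pairing therefore lie on a hyperplane, and there are at most $p$ of them.

If two pairings occur, every $h_b$ has the form $\pm e^{ut}$, with two entries of each sign. Every row must then have one of these two pairings, so $N\le2p$.

If only one pairing occurs, any split row and any unsplit row together have $\rho=3$. The other rows then form a removable set, so there are at most $p$ unsplit rows in all. Again $N\le2p$. Each possibility contradicts the assumption on $N$.

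Finally, let $p=1$. By Rolle's theorem, a nontrivial real sum of $M$ distinct exponentials has at most $M-1$ real zeros. So for any $2m$ distinct points, the columns are independent at $t=1$, and hence over $\mathbb K$. ∎

**Proof of Theorem 2.** Write the hyperplanes as $u_i^{\mathrm T}x=c_{il}$, $1\le l<n_i$. Scale the normals so that the vectors $\sum_ij_iu_i$, $0\le j_i<n_i$, are distinct. Let

$$Y=\sum_{i,l}\xi_{il}\,(u_i^{\mathrm T}x-c_{il})+\epsilon,$$

where $\epsilon$ is standard normal and independent of the binary vector $\xi$. In the first model, $\xi$ is uniform on the vectors with an even number of ones. In the second, it is uniform on those with an odd number.

At any design point, one of the factors $u_i^{\mathrm T}x-c_{il}$ vanishes. Flipping the corresponding bit changes the parity and leaves $Y$ unchanged. So the two conditional laws agree on the design.

Take $(j_1,\dots,j_r)$, with $j_i=\sum_l\xi_{il}$, as the component label. Given the label, $Y$ is $(\sum_ij_iu_i)^{\mathrm T}x$ plus a finite normal mixture that does not depend on $x$. Its mean serves as the intercept. The two models use labels of opposite parity, so they share no slope. Each has at most $\lceil n_1\cdots n_r/2\rceil\le m$ components. If all $n_i=2$, the label determines $\xi$ and the errors are standard normal.

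Any $p$ points lie on a hyperplane, so any $n+p-2$ points are covered by $n-1$ parallel hyperplanes. Taking $r=1$ and $n_1=2m$ gives the first bound in (2). Taking $r=\lfloor\log_22m\rfloor$ and all $n_i=2$ gives the second. ∎

**Proof of Corollary 1.** The exact values and the upper bound on the supremum follow from Theorem 1 and (2). For the lower bound, take $2m\in\{p,p+1\}$ in (2). This gives $N_*(m,p)-2m\ge\max\{p-1,\ p\log_2p-2p\}$. ∎
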